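\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nt}{N_{\mathrm{tot}}}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1.}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Exact Opinion Forecasting in Social Networks\\ with Mutually Exciting Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On social media, a message changes both what its readers think and how soon they post. Can opinions be forecast analytically when both effects are present? For the SLANT model, De et al.\ gave formulas for Poisson and purely self-exciting message intensities, and used simulation for general multivariate Hawkes intensities. In this paper, we treat the general case. We express the forecast as a limit of explicit matrix exponentials, the first of which is the Poisson formula. Under a stability condition that is sharp in the worst case, the error decays geometrically, uniformly in the time horizon and the number of users, and the forecast converges to a steady state. We also show that the earlier formulas for self-exciting users can fail on networks with cycles, where the expected opinion may become infinite in finite time. For such users and nonnegative influences, we find the exact threshold of this explosion. On homogeneous undirected networks it is set by the clique number, so detecting explosion is NP-hard.
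\end{abstract}

\section{Introduction}

People on social networking sites revise their opinions as they read, and they post in bursts, often in response to one another. The SLANT model of De, Valera, Ganguly, Bhattacharya and Gomez-Rodriguez~\cite{de} captures both phenomena. Message times follow a multivariate Hawkes process with excitation matrix $B$, and each message moves the latent opinions of its readers according to an influence matrix $A$. Forecasting means computing the expected future opinions given the observed history.

De et al.\ computed the forecast and its steady state for $B=0$ \cite[Theorems 2 and 3]{de}, and stated counterparts for diagonal $B$ \cite[Theorems 4 and 5]{de}. The obstacle in general is that a user's opinion is correlated with her message intensity, so the equation for the mean opinion is not closed. This correlation is present even for diagonal $B$, because a user's messages can come back to her along a cycle.

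In this paper, we keep these correlations and obtain:
\begin{itemize}[noitemsep]
\item[I.] An exact forecasting formula for arbitrary $B\ge0$ and influences of arbitrary sign, under an integrability condition. For nonnegative influences and positive opinions, the condition says only that the forecast exists (Theorem~\ref{thm:formula}).
\item[II.] An explicit stability condition, sharp in the worst case, which yields a steady state and geometric error bounds independent of the horizon and the network size. If users follow boundedly many others, a forecast of accuracy $\epsilon$ needs a linear system of size polynomial in $1/\epsilon$ (Theorem~\ref{thm:stable} and Proposition~\ref{prop:sharp}).
\item[III.] The exact explosion threshold for self-exciting users with nonnegative influences (Theorem~\ref{thm:threshold} and Corollary~\ref{cor:clique}). It shows that Theorems 4 and 5 of~\cite{de} do not hold as stated.
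\end{itemize}

\xhdr{Related work}
Work building on SLANT has studied control~\cite{wang}, exogenous messages~\cite{koley} and mean-field limits on large homogeneous networks~\cite{shen}. To our knowledge, none of it gives the forecast on a finite network with mutual excitation. Three other lines of work are close to ours.
(i) Moments of Markovian Hawkes processes, of the populations they feed and of their iterated integrals satisfy finite linear systems~\cite{errais,karim,noguer}, and exponential moments of the counts are well understood~\cite{bordenave,leblanc}. Opinions, however, involve products of noncommuting matrices, and their moment equations do not close.
(ii) Truncating an infinite linear system is standard in Carleman linearization, where generating functions give error bounds~\cite{forets}, and in finite state projection, which exploits positivity~\cite{munsky}. We use both ideas. Moment closure and moment blow-up for other stochastic hybrid systems are studied in~\cite{deville}.
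(iii) The Motzkin--Straus theorem~\cite{motzkin} has been used to prove hardness of stability questions for polytopes of matrices~\cite{gurvits,vlassis}. Our hardness result ends with the same device. The new step is to show that such a polytope governs the integrability of a matrix product driven by Hawkes processes.

\section{Model}

In this section, we recall the model of~\cite{de} and then average out the sentiment noise.

\xhdr{Notation}
There are $n$ users. Inequalities and absolute values of real vectors and matrices are entrywise. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\rho$ for the spectral radius, $e_v$ for the coordinate vectors and $\one$ for the all-ones vector. For multi-indices $i,k\in\mathbb N^n$, we set $|k|=\sum_v k_v$, $w^k=\prod_v w_v^{k_v}$ and $\binom ki=\prod_v\binom{k_v}{i_v}$.

\xhdr{Generative process}
We put the end of the observed history at time $0$, and all expectations are conditional on this history. Let $N_v(t)$ count the messages of user $v$ in $(0,t]$, and let $\Nt=\sum_vN_v$. The intensity of $N_v$ is $\lambda_v(t)=\mu_v+\eta_v(t-)$. The excess intensities $\eta$ and the opinions $x$ satisfy
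\begin{equation}\label{eq:model}
\mathrm d\eta=-\nu\eta\dd t+B\dd N,\qquad
\mathrm dx=\omega(\alpha-x)\dd t+\sum_v Ae_v\,m_v\dd N_v .
\end{equation}
Here $\nu,\omega>0$, $\mu\ge0$, $B\ge0$, and $A_{uv}$ and $B_{uv}$ describe the effect of $v$ on $u$. The history enters through $x(0)=x_0$ and $\eta(0)=\eta_0\ge0$. An empty history gives $x_0=\alpha$ and $\eta_0=0$.

The sentiment $m_v$ of a message at time $t$ is $x_v(t-)$ plus noise. The noises are centered, independent of each other and of $N$, and have first absolute moment at most $\sigma$. This includes the Gaussian sentiments of~\cite{de}. Since $\Nt$ is dominated by a linear birth process with immigration, $\Nt(t)$ and $\eta(t)$ have moments of all orders. The \emph{forecast} is $\EE x(t)$, and we say that it exists if $x(t)$ is integrable.

\xhdr{Opinions given the message times}
Let $A_v=Ae_ve_v^\top$ and $M_v=I+A_v$, and define $y$ by
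\begin{equation}\label{eq:y}
\mathrm dy=\omega(\alpha-y)\dd t+\sum_vA_v\,y(t-)\dd N_v,\qquad y(0)=x_0 .
\end{equation}
Let $\bar y$ solve the same equation with $(|A|,|\alpha|,|x_0|)$ in place of $(A,\alpha,x_0)$. If $v_1,\dots,v_L$ are the successive authors in $(0,t]$, let
\[
\Pi(t)=(I+|A_{v_L}|)\cdots(I+|A_{v_1}|).
\]
This matrix is nondecreasing in $t$. We call the horizon $t$ \emph{regular} if $\EE\Pi(t)$ is finite. Regularity is related to the forecast as follows (proven in Appendix~\ref{app:regular}):

\begin{proposition}\label{prop:regular}
If $t$ is regular, then $x(t)$ and $\bar y(t)$ are integrable and $\EE x(t)=\EE y(t)$. If $A\ge0$, $\alpha\ge0$ and $x_0>0$, then $y(t)\ge e^{-\omega t}\Pi(t)x_0$. In that case, regularity of $t$, integrability of $x(t)$ and integrability of $y(t)$ are equivalent.
\end{proposition}

\section{Opinion forecasting}

We first give the forecasting formula, then study its accuracy and steady state, and finally determine when the forecast of self-exciting users exists. Throughout, $\Lambda=\diag(\mu)$ and $G=A\Lambda-\omega I$.

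\subsection{Analytical forecasting}

We track the mixed moments $\EE[y\,\eta^k]$. Let $B_{\cdot v}$ be column $v$ of $B$. For a family $W=(W_k)$ of scalars or vectors, define
\[
(\mathcal J_vW)_k=\sum_{0\ne i\le k}\binom ki\,B_{\cdot v}^{\,i}\,\big(\mu_vW_{k-i}+W_{k-i+e_v}\big).
\]
The \emph{system of order $K$} has unknowns $Z_k\in\mathbb R$ and $Y_k\in\mathbb R^n$ for $|k|\le K$, and reads
\begin{align}
\dot Z_k&=-\nu|k|Z_k+\sum_v(\mathcal J_vZ)_k,\label{eq:Z}\\
\dot Y_k&=(G-\nu|k|I)Y_k+\omega\alpha Z_k+\sum_vA_vY_{k+e_v}+\sum_vM_v(\mathcal J_vY)_k,\label{eq:Y}
\end{align}
where $Y_k=0$ for $|k|>K$. The initial values are $Z_k(0)=\eta_0^k$ and $Y_k(0)=x_0\eta_0^k$. Eq.~\ref{eq:Z} is the known closed system for the moments of a Hawkes intensity~\cite{errais,karim}: Dynkin's formula gives $Z_k=\EE\eta^k$.

The system has constant coefficients. If $H_K$ is its matrix and $P_K$ extracts the block $Y_0$, we define
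\[
\hat x_K(t)=Y_0(t)=P_K\,e^{tH_K}\,\big(x_0\eta_0^k,\ \eta_0^k\big)_{|k|\le K}.
\]
These matrix exponentials determine the forecast (proven in Appendix~\ref{app:formula}):

\begin{theorem}\label{thm:formula}
For every real $A$, every $B\ge0$ and every regular $t$,
\[
\EE x(t)=\lim_{K\to\infty}\hat x_K(t),\qquad
|\EE x(t)-\hat x_K(t)|\le\EE\big[\bar y(t)\,1\{\Nt(t)>K\}\big].
\]
If $A,\alpha,x_0\ge0$, then $\hat x_K(t)$ increases to $\EE y(t)\in[0,\infty]^n$ for every $t$, regular or not.
\end{theorem}

Order $0$ is the equation $\dot Y_0=GY_0+\omega\alpha$, whose solution is the Poisson formula of \cite[Theorem 2]{de}. Order $1$ adds the matrix $P=(Y_{e_1},\dots,Y_{e_n})$. Writing $p$ for its diagonal, we get
\begin{align*}
\dot Y_0&=GY_0+\omega\alpha+Ap,\\
\dot P&=GP+P(B-\nu I)^\top+\omega\alpha\,\EE[\eta]^\top+Y_0(B\mu)^\top+A\diag(\Lambda Y_0+p)B^\top .
\end{align*}

Sometimes a finite order is exact. Call $v$ \emph{excited} if row $v$ of $B$ is nonzero or $\eta_{0,v}>0$, and draw an edge $u\to v$ whenever $A_{uv}\ne0$. Then we have (proven in Appendix~\ref{app:finite}):

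\begin{corollary}\label{cor:finite}
Suppose that no excited user lies on a directed cycle, and let $K_0$ be the largest number of excited users on a directed path. Then every $t$ is regular and $\EE x(t)=\hat x_{K_0}(t)$. If moreover $\rho(B)<\nu$ and all eigenvalues of $G$ have negative real part, then $\EE x(t)$ converges as $t\to\infty$.
\end{corollary}

For diagonal $B$, this hypothesis on cycles justifies the factorization $\EE[x_v\lambda_v]=\EE x_v\,\EE\lambda_v$ used in the proof of \cite[Theorem 4]{de}. Corollary~\ref{cor:finite} gives a closed formula on the same networks without requiring $B$ to be diagonal.

\subsection{Accuracy and steady state}

We now allow arbitrary cycles. Choose $\Gamma\ge1$, $\gamma\in\mathbb R$ and $a,b,d,\bar\mu>0$ such that
\begin{equation}\label{eq:bounds}
\|e^{Gt}\|\le\Gamma e^{-\gamma t}\ \ (t\ge0),\qquad
\Gamma\|A\|\le a,\qquad B_{uv}\le b,\qquad \|B\|\le db,\qquad \mu_v\le\bar\mu .
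\end{equation}
Thus $d$ is an effective number of users who excite any given user. Define
\begin{equation}\label{eq:Theta}
h(\theta)=(a+d)(e^{b\theta}-1),\qquad
\Theta=\{\theta>0:\ a+h(\theta)<\nu\theta,\ \ \bar\mu h(\theta)<\gamma\}.
\end{equation}
By convexity, $\Theta$ is either empty or an interval $(\theta_-,\theta_+)$ with $0<\theta_-<\theta_+<\infty$. Our stability condition is that it is not empty (proven in Appendix~\ref{app:stable}):

\begin{theorem}\label{thm:stable}
Suppose that $\Theta\ne\emptyset$, and let $\theta_-/\theta_+<q<1$. There are constants $C,c>0$, depending only on $q,\Gamma,\gamma,a,b,d,\bar\mu,\omega,\nu$ and on upper bounds for $\|\alpha\|,\|x_0\|,\|\eta_0\|$, such that the following hold.
\begin{itemize}
\item[(i)] Every horizon is regular, and $\sup_{t\ge0}\|\EE x(t)-\hat x_K(t)\|\le Cq^K$ for all $K$.
\item[(ii)] The system of order $K$ has a unique stationary solution with $Z_0=1$. Let $\hat x_K(\infty)$ be its block $Y_0$. There is a vector $x_\infty$, independent of the history, with
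\[
\|\EE x(t)-x_\infty\|\le Ce^{-ct},\qquad \|x_\infty-\hat x_K(\infty)\|\le Cq^K .
\]
\item[(iii)] Suppose that each user follows at most $\Delta$ others, where $u$ follows $v\ne u$ if $A_{uv}\ne0$ or $B_{uv}\ne0$. For each $u$ and $\epsilon\in(0,1/2)$, there are a time $T\le C\log(1/\epsilon)$ and an explicit subsystem of Eqs.~\ref{eq:Z}--\ref{eq:Y} with at most $(1/\epsilon)^{C\log(\Delta+2)}$ scalar unknowns such that, for every $t\ge0$, its solution at time $\min(t,T)$ gives $\EE x_u(t)$ within $\epsilon$.
\end{itemize}
\end{theorem}

None of these bounds depends on $n$, and part (iii) places no limit on the number of followers a user has. If $B=0$, we may take $b$ arbitrarily small. The condition can then be met exactly when all eigenvalues of $G$ have negative real part, which is the hypothesis of \cite[Theorem 3]{de}.

Whenever $\|A\|\le a$ and $\mu_v\le\bar\mu$, we may take $\Gamma=1$ and $\gamma=\omega-a\bar\mu$. With this choice, the condition cannot be improved except possibly on its boundary (proven in Appendix~\ref{app:sharp}):

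\begin{proposition}\label{prop:sharp}
Let $d\ge2$ be an integer, $\Gamma=1$ and $\gamma=\omega-a\bar\mu$. Suppose that no $\theta>0$ satisfies both $a+h(\theta)\le\nu\theta$ and $\bar\mu h(\theta)\le\gamma$. Then some network of $d$ users satisfies Eq.~\ref{eq:bounds} and has a forecast that either ceases to exist in finite time or grows exponentially.
\end{proposition}

\subsection{Explosion of the forecast}

For self-exciting users, we can find the threshold of each individual network. Let $B=\nu\diag(\beta)$ with $0<\beta_v<1$, so that the message process itself is stable, and define
\[
z_v=\frac{e^{\beta_v-1}}{\beta_v}>1,\qquad
\chi=\max\Big\{\rho(A\diag(w)):\ w\ge0,\ \sum_v(z_v-1)w_v=1\Big\}.
\]
The number $z_v$ is the classical radius of convergence of the generating function of a Hawkes cluster size~\cite{bordenave,leblanc}. The threshold is $\chi=1$ (proven in Appendix~\ref{app:threshold}):

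\begin{theorem}\label{thm:threshold}
Let $B$ be as above, and let $A\ge0$, $\alpha\ge0$, $x_0>0$ and $\mu>0$.
\begin{itemize}[noitemsep]
\item[(i)] If $\chi<1$, then for every $t$ the forecast exists and $\hat x_K(t)$ converges to it geometrically in $K$.
\item[(ii)] If $\chi>1$, there is $T<\infty$, depending only on $A$, $B$ and $\nu$, such that $\EE\|x(t)\|=\infty$ for all $t\ge T$.
\end{itemize}
\end{theorem}

The threshold involves neither $\omega$ nor $\mu$. Explosion is caused by rare bursts in which a group of users exchange very many messages in a bounded time, so faster forgetting does not prevent it. On an undirected network, the most effective group is a clique (proven in Appendix~\ref{app:clique}):

\begin{corollary}\label{cor:clique}
In Theorem~\ref{thm:threshold}, let $\beta_v=\beta$ for all $v$, and let $A$ be $a$ times the adjacency matrix of a simple undirected graph with clique number $r$. Then
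\[
\chi=\frac{a\,(1-1/r)}{e^{\beta-1}/\beta-1}.
\]
Consequently, given rational model parameters, it is NP-hard to decide whether the forecast fails to exist at some time.
\end{corollary}

\section{Examples}

\xhdr{A stable family}
Let $\nu=1$, $\omega=4$, $\mu_v\le1$, $\|A\|\le1/2$, $\|B\|\le1/2$ and $B_{uv}\le1/20$. We may take $\Gamma=1$, $\gamma=3.5$ and $h(\theta)=10.5\,(e^{\theta/20}-1)$. Both $1.1$ and $5.7$ lie in $\Theta$. Hence the error of order $K$ is $O(5^{-K})$, whatever the size of the network, the signs of the influences and the horizon.

\xhdr{Two users whose forecast explodes}
Let two users follow each other, with $A_{12}=A_{21}=1/2$, $\beta_1=\beta_2=1/2$, $\mu=\alpha=\one$ and an empty history. Theorem 4 of~\cite{de} asserts that the forecast solves
\begin{equation}\label{eq:old}
\dot\xi=\big(A\diag(\EE\lambda(t))-\omega I\big)\xi+\omega\alpha .
\end{equation}
Since $\EE\lambda_v(t)\le2$, the transition matrix of Eq.~\ref{eq:old} has norm at most $e^{-(\omega-1)t}$. For $\omega>1$, Theorem 5 of~\cite{de} therefore predicts a finite steady state. However, $\chi=1/(8e^{-1/2}-4)>1.17$, so the forecast ceases to exist in finite time for every $\omega$.

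\xhdr{Weak feedback}
Eq.~\ref{eq:old} also fails for arbitrarily weak interactions. Take two users with $A_{12}=A_{21}=a>0$, $B=b\,e_1e_1^\top$, $b>0$, $\mu,\alpha>0$ and an empty history. For small $t$, domination by a birth process makes all the moments $\EE[y\eta^k]$ finite. By Appendix~\ref{app:formula}, they then satisfy Eq.~\ref{eq:Y} without truncation. For $c_v=\operatorname{Cov}(y_v,\eta_1)$, this gives
\[
c_1(0)=c_2(0)=0,\qquad \dot c_2(0)=ab\mu_1\alpha_1,\qquad \dot c_1=(b-\omega-\nu)c_1+a\mu_2c_2 .
\]
Thus the second row of Eq.~\ref{eq:old} omits the term $a\,c_1(t)\sim\frac12a^3b\mu_1\mu_2\alpha_1t^2$ as $t\to0$.

\section{Conclusions}

We extended analytical opinion forecasting in SLANT to general multivariate Hawkes intensities. Under a stability condition that is sharp in the worst case, we obtained a steady state and error bounds that do not depend on the horizon or the network size. We also showed that feedback can destroy the forecast in finite time, and located the threshold for self-exciting users.

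Several questions remain open. We have not settled the critical case $\chi=1$. For mutually exciting users, Theorem~\ref{thm:formula} characterizes regular horizons through a monotone limit, but we have no explicit threshold like $\chi$ for an individual network. For signed influences, cancellations may let the forecast exist beyond the regular horizons. Finally, our results are theoretical, and it would be useful to measure the gain from orders $1$ and $2$ on real data.

\appendix

\section{Proof of Proposition~\ref{prop:regular}}\label{app:regular}

Given $N$, the vector $x(t)$ is an affine function of finitely many centered noises, so $\EE[x(t)\mid N]=y(t)$. Let $c=\sigma+\max(\|x_0\|,\|\alpha\|)$ and $p(t)=\EE[\,|x(t)|\mid N]+\sigma\one$. We claim that $p(t)\le c\,\Pi(t)\one$.

This holds at time $0$. Between messages, $p$ is at most a convex combination of its value after the last message and $|\alpha|+\sigma\one\le c\,\Pi(t)\one$. At a message of $v$, we have $p(t)\le(I+|A_v|)p(t-)$. This proves the claim, and the same induction gives $\bar y(t)\le c\,\Pi(t)\one$. The first assertion follows.

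If $A\ge0$, $\alpha\ge0$ and $x_0>0$, dropping the term $\omega\alpha$ from Eq.~\ref{eq:y} gives $y(t)\ge e^{-\omega t}\Pi(t)x_0$. So integrability of $x(t)$ implies that of $y(t)$, which implies regularity. \qed

\section{Auxiliary theoretical results}\label{app:aux}

Assume Eq.~\ref{eq:bounds}, with $\gamma$ of either sign. The norm $\|w\|_*=\sup_{s\ge0}e^{\gamma s}\|e^{Gs}w\|$ satisfies
\[
\|w\|\le\|w\|_*\le\Gamma\|w\|,\qquad \|e^{Gs}w\|_*\le e^{-\gamma s}\|w\|_* .
\]
For a nonnegative sequence $f=(f_j)_{j\ge0}$, let $\tilde f(\theta)=\sum_jf_j\theta^j/j!$ and
\[
(\mathcal Sf)_j=\sum_{r=1}^j\binom jr b^r(\bar\mu f_{j-r}+f_{j-r+1}),\qquad
(\mathcal Tf)_j=af_{j+1}+(a+d)(\mathcal Sf)_j .
\]
If $f$ has finite support, multiplication of power series gives
\begin{equation}\label{eq:egf}
\widetilde{\mathcal Sf}=(e^{b\theta}-1)(\bar\mu\tilde f+\tilde f'),\qquad
\widetilde{\mathcal Tf}=\bar\mu h\tilde f+(a+h)\tilde f',\qquad
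\sum_j jf_j\frac{\theta^j}{j!}=\theta\tilde f'.
\end{equation}

\begin{lemma}\label{lem:gf}
Let $(Y,Z)$ solve the system of order $K$ with arbitrary initial values and with continuous terms $F_k(t)$ added to the right side of Eq.~\ref{eq:Y}. For $j\le K$, let $f_j$, $g_j$ and $\phi_j$ be the maxima over $|k|=j$ of $\|Y_k\|_*$, $|Z_k|$ and $\|F_k\|_*$. Set them to zero for $j>K$. If $\theta>0$ satisfies $a+h(\theta)<\nu\theta$, and $c_1=\nu-h(\theta)/\theta$, then
\begin{align}
\tilde g(t,\theta)&\le e^{\bar\mu h(\theta)/c_1}\,\tilde g(0,\theta e^{-c_1t}),\label{eq:g}\\
\partial_t\tilde f(t,\theta)&\le-(\gamma-\bar\mu h(\theta))\tilde f(t,\theta)+\omega\|\alpha\|_*\,\tilde g(t,\theta)+\tilde\phi(t,\theta)\quad\text{for almost every }t.\label{eq:f}
\end{align}
\end{lemma}

\begin{proof}
For any vectors $w_v$, the sum $\sum_vA_vw_v$ is $A$ applied to the vector whose $v$-th entry is $(w_v)_v$. Hence $\|\sum_vA_vw_v\|_*\le a\max_v\|w_v\|_*$. For $i\ne0$, we have $B_{\cdot v}^{\,i}\le b^{|i|}$ and $\sum_vB_{\cdot v}^{\,i}\le b^{|i|-1}\|B\|\le d\,b^{|i|}$. Therefore
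\[
\Big\|\sum_vB_{\cdot v}^{\,i}M_vw_v\Big\|_*\le(a+d)\,b^{|i|}\max_v\|w_v\|_* .
\]
Also $\sum_{i\le k,\,|i|=r}\binom ki=\binom{|k|}r$. The functions $f_j$ and $g_j$ are locally Lipschitz, and variation of constants in Eqs.~\ref{eq:Z}--\ref{eq:Y} gives, almost everywhere,
\[
\dot f_j\le-(\gamma+\nu j)f_j+(\mathcal Tf)_j+\omega\|\alpha\|_*g_j+\phi_j,\qquad
\dot g_j\le-\nu jg_j+d\,(\mathcal Sg)_j .
\]
These inequalities are trivial for $j>K$. Multiply them by $\theta^j/j!$, sum over $j$ and use Eq.~\ref{eq:egf}. In the first, $\partial_\theta\tilde f\ge0$ appears with coefficient $a+h(\theta)-\nu\theta<0$, and Eq.~\ref{eq:f} follows. The second gives, for every $\vartheta>0$,
\[
\partial_t\tilde g(t,\vartheta)+(\nu\vartheta-h(\vartheta))\,\partial_\vartheta\tilde g(t,\vartheta)\le\bar\mu h(\vartheta)\tilde g(t,\vartheta).
\]
Put $\vartheta(s)=\theta e^{-c_1(t-s)}$ for $0\le s\le t$. By convexity, $h(\vartheta)\le\vartheta h(\theta)/\theta$, so $\dot\vartheta=c_1\vartheta\le\nu\vartheta-h(\vartheta)$. Thus
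\[
\frac{\mathrm d}{\mathrm ds}\tilde g(s,\vartheta(s))\le\bar\mu h(\theta)e^{-c_1(t-s)}\,\tilde g(s,\vartheta(s)),
\]
and Gronwall's inequality gives Eq.~\ref{eq:g}.
\end{proof}

\section{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

\xhdr{Nonnegative systems}
In this step, we let the $A_v$ be arbitrary nonnegative square matrices of a common size, and $\alpha,x_0$ nonnegative vectors of that size. Eqs.~\ref{eq:y} and~\ref{eq:Y} still make sense, with $M_v=I+A_v$ and $G=\sum_v\mu_vA_v-\omega I$. Let $D_k=\omega+\nu|k|$. For families $W$ of functions with entries in $[0,\infty]$, and with $0\cdot\infty=0$, define
\begin{align*}
(\mathcal RW)_k&=\sum_v\big[A_v(\mu_vW_k+W_{k+e_v})+M_v(\mathcal J_vW)_k\big],\\
\Psi(W)_k(t)&=e^{-D_kt}x_0\eta_0^k+\int_0^te^{-D_k(t-s)}\big[\omega\alpha Z_k(s)+(\mathcal RW)_k(s)\big]\dd s .
\end{align*}
The map $\Psi$ is monotone, and $\Psi(W)_k$ involves only indices of degree at most $|k|+1$. The solution $Y^K$ of order $K$ satisfies $Y^K_k=\Psi(Y^K)_k$ for $|k|\le K$. It is the limit of the Picard iterates of this finite system, started from zero.

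At a message of $v$, the vector $y\eta^k$ jumps by $J_{v,k}=M_vy\,(\eta+B_{\cdot v})^k-y\eta^k\ge0$. Hence, pathwise,
\begin{equation}\label{eq:path}
y(t)\eta(t)^k=e^{-D_kt}x_0\eta_0^k+\int_0^te^{-D_k(t-s)}\Big[\omega\alpha\,\eta(s)^k\dd s+\sum_vJ_{v,k}(s-)\dd N_v(s)\Big].
\end{equation}
By the binomial theorem, $\sum_v(\mu_v+\eta_v)J_{v,k}=(\mathcal RW)_k$ for the family $W_k=y\eta^k$. The integrands against $\mathrm dN_v$ are nonnegative and predictable, so we may replace $\mathrm dN_v$ by $\lambda_v\dd s$ in expectation without assuming integrability. Thus $U_k=\EE[y\eta^k]$ satisfies $U=\Psi(U)$. Comparing Picard iterates gives $Y^K\le Y^{K+1}\le U$.

For a lower bound, let $V^L_k(t)=\EE[y(t)\eta(t)^k1\{\Nt(t)\le L\}]$, so that $V^{-1}=0$. If $\Nt(t)\le L$, then $\Nt(s-)\le L-1$ at every message time $s\le t$. Multiplying Eq.~\ref{eq:path} by $1\{\Nt(t)\le L\}$ and taking expectations therefore gives $V^L\le\Psi(V^{L-1})$. By induction on $L$, we get $V_k^L\le Y_k^K$ whenever $|k|+L\le K$. For $k=0$ and $L=K$, this yields
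\begin{equation}\label{eq:sandwich}
\EE\big[y(t)1\{\Nt(t)\le K\}\big]\le Y^K_0(t)\le\EE y(t).
\end{equation}
Monotone convergence proves the last assertion of the theorem.

\xhdr{Arbitrary signs}
We use the standard lifting of a signed system to a nonnegative one of twice the size (see, e.g.,~\cite{hendrickx}). Writing $\pm$ for positive and negative parts, apply the first step to the matrices
\[
\begin{pmatrix}A_v^+&A_v^-\\A_v^-&A_v^+\end{pmatrix}
\]
and the vectors $(\alpha^+,\alpha^-)$ and $(x_0^+,x_0^-)$. The two halves of the lifted process have difference $y$ and sum $\bar y$. The two halves of the lifted $Y_0^K$ have difference $\hat x_K$. If $t$ is regular, then $\bar y(t)$ is integrable and $\EE x(t)=\EE y(t)$. Adding the errors that Eq.~\ref{eq:sandwich} allows in the two halves gives the stated bound, which tends to zero by dominated convergence. \qed

\section{Proof of Corollary~\ref{cor:finite}}\label{app:finite}

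Let $\mathcal E$ be the set of excited users, and let $Y_{u,k}$ be entry $u$ of $Y_k$. The unknowns whose index $k$ is not supported on $\mathcal E$ start at zero, and their equations involve only unknowns of the same kind. They vanish identically, and we discard them.

Let $p(u)$ be the largest number of visits to $\mathcal E$ by a walk from $u$, not counting its starting point. Closed walks avoid $\mathcal E$, so $p(u)\le K_0$. If $A_{uv}\ne0$, then $p(v)\le p(u)-1\{v\in\mathcal E\}$. In the equation for $Y_{u,k}$, the degree rises only in the terms $A_{uv}Y_{v,k+e_v}$ with $v\in\mathcal E$. Hence the $Y_{u,k}$ with $|k|+p(u)\le K_0$, together with the $Z_k$ with $|k|\le K_0$, form a closed subsystem that is the same for all $K\ge K_0$. So $\hat x_K=\hat x_{K_0}$ for $K\ge K_0$.

Apply this with $(|A|,\one,\one)$ in place of $(A,\alpha,x_0)$. Theorem~\ref{thm:formula} and Proposition~\ref{prop:regular} show that every $t$ is regular. Theorem~\ref{thm:formula} then gives $\EE x=\hat x_{K_0}$ for the original data.

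For convergence, group the $Y_{u,k}$ by the strongly connected component $\mathcal C$ of $u$ and then by $j=|k|$. The subsystem is block triangular. A term containing $A_{uv}$ with $v\in\mathcal E$ always leaves the component. So the diagonal block $(\mathcal C,j)$ is the Kronecker sum of $G_{\mathcal C\mathcal C}$ and $j$ copies of $B_{\mathcal E\mathcal E}-\nu I$, restricted to tensors symmetric in the last $j$ indices. The eigenvalues of $G_{\mathcal C\mathcal C}$ are eigenvalues of $G$, and $\rho(B_{\mathcal E\mathcal E})\le\rho(B)<\nu$. Hence this block is stable. The same holds for the blocks of $Z$ with $j\ge1$, and $Z_0=1$ is a constant input. \qed

\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

Fix $\theta_1<\theta_2$ in $\Theta$ with $\theta_1/\theta_2<q$. Constants below depend only on the quantities listed in the theorem. Note that $\|G\|\le\omega+a\bar\mu$. In the notation of Lemma~\ref{lem:gf}, the initial values of every order satisfy
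\[
\tilde f(0,\theta)\le\Gamma\|x_0\|e^{\theta\|\eta_0\|},\qquad \tilde g(0,\theta)\le e^{\theta\|\eta_0\|}.
\]

\xhdr{Part (i)}
The model with $(|A|,\one,\one)$ in place of $(A,\alpha,x_0)$ satisfies Eq.~\ref{eq:bounds} with the same $a,b,d,\bar\mu$ and with $(1,\omega-a\bar\mu)$ in place of $(\Gamma,\gamma)$. Lemma~\ref{lem:gf} at $\theta_1$ bounds its $\hat x_K(t)$ uniformly in $K$, for each fixed $t$. By Theorem~\ref{thm:formula} and Proposition~\ref{prop:regular}, every horizon is regular.

Return to the original model. Since $\gamma>\bar\mu h(\theta_2)$, Lemma~\ref{lem:gf} gives
\begin{equation}\label{eq:apriori}
\tilde f(t,\theta_2)+\tilde g(t,\theta_2)\le C\qquad\text{for all $t$ and all orders.}
\end{equation}
The coefficients are nonnegative, so $\tilde f$, $\tilde g$ and their first derivatives in $\theta$ are also uniformly bounded at $\theta_1$.

Let $K'>K$. On $|k|\le K$, the difference $Y^{K'}-Y^K$ solves the system of order $K$ with $Z=0$, zero initial values, and the added term $F_k=\sum_vA_vY^{K'}_{k+e_v}$ at $|k|=K$. By Eq.~\ref{eq:apriori}, $\|F_k\|_*\le aC\,(K+1)!\,\theta_2^{-K-1}$. Eq.~\ref{eq:f} at $\theta_1$ now gives
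\[
\|\hat x_{K'}(t)-\hat x_K(t)\|\le\frac{aC\,(K+1)}{\theta_2\,(\gamma-\bar\mu h(\theta_1))}\Big(\frac{\theta_1}{\theta_2}\Big)^K\le C'q^K .
\]
Let $K'\to\infty$ and apply Theorem~\ref{thm:formula}.

\xhdr{Part (ii)}
Consider any solution of order $K$ with $Z_0=0$. Then $\tilde g$ has no constant term, so $\tilde g(0,\theta_1e^{-c_1t})\le e^{-c_1t}\tilde g(0,\theta_1)$. Lemma~\ref{lem:gf} at $\theta_1$ gives
\begin{equation}\label{eq:decay}
(\tilde f+\tilde g)(t,\theta_1)\le Ce^{-ct}(\tilde f+\tilde g)(0,\theta_1),\qquad c=\tfrac12\min\{c_1,\gamma-\bar\mu h(\theta_1)\}.
\end{equation}
The time derivative $(\dot Y,\dot Z)$ of the forecasting solution is such a solution. Moreover, for $|k|=j$, in terms of the sequences $f,g$ of the forecasting solution,
\[
\|\dot Y_k\|_*\le(\Gamma\|G\|+\nu j)f_j+(\mathcal Tf)_j+\omega\|\alpha\|_*g_j,\qquad
|\dot Z_k|\le\nu jg_j+d\,(\mathcal Sg)_j .
\]
By Eqs.~\ref{eq:egf} and~\ref{eq:apriori}, the initial generating functions of $(\dot Y,\dot Z)$ at $\theta_1$ are bounded uniformly in $K$. Integrating Eq.~\ref{eq:decay} shows that $(Y,Z)$ converges to a stationary solution with $Z_0=1$, and that $\|\hat x_K(t)-\hat x_K(s)\|\le Ce^{-ct}$ for $s\ge t$.

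The difference of two such stationary solutions is constant and obeys Eq.~\ref{eq:decay}, so it is zero. In particular, $\hat x_K(\infty)$ does not depend on the history. Letting $K\to\infty$ gives $\|\EE x(t)-\EE x(s)\|\le Ce^{-ct}$ for $s\ge t$, so the limit $x_\infty$ exists and is approached at the stated rate. Letting $t\to\infty$ in part (i) gives $\|x_\infty-\hat x_K(\infty)\|\le Cq^K$. Hence $x_\infty$ does not depend on the history either.

\xhdr{Part (iii)}
Denote the scalar unknowns by $X_\iota$, where $\iota=(w,k)$, $X_{(w,k)}=Y_{w,k}$ for a user $w$, and $X_{(\star,k)}=Z_k$. Write the untruncated equations as
\[
\dot X_\iota=-\nu|k|X_\iota+\sum_{\iota'}R_{\iota\iota'}X_{\iota'}.
\]
Let $\ell(\iota)$ be the distance from $(u,0)$ to $\iota$ in the directed graph of nonzero entries of $R$, and let $\mathcal I_L=\{\iota:\ell(\iota)\le L\}$. The subsystem keeps the equations and initial values indexed by $\mathcal I_L$ and sets all other unknowns to zero. Call its solution $X^{\rm loc}$.

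We first count the unknowns. Each step in this graph raises the degree by at most one. It also introduces at most one new user, who is followed by a user already present. Hence the users appearing in any $\iota\in\mathcal I_L$ lie in a tree of at most $L$ follow edges rooted at $u$. A depth-first traversal encodes such a tree by $2L$ symbols from an alphabet of size $\Delta+1$. Given the tree, there are at most $L+2$ choices of $w$ and $\binom{2L+1}L\le4^L$ choices of $k$. Therefore
\begin{equation}\label{eq:count}
\#\mathcal I_L\le(L+2)(2\Delta+2)^{2L}.
\end{equation}

We bound the error with exponential weights, in the manner of Combes and Thomas~\cite{combes}. Let $X$ be the solution of order $K>L$, with sequences $f,g$ as in Lemma~\ref{lem:gf}. Put $\tau=\nu\theta_1/(a+h(\theta_1))>1$ and
\[
E_\iota=\tau^{L+1-\ell(\iota)}(X_\iota-X^{\rm loc}_\iota),\qquad \iota\in\mathcal I_{L+1}.
\]
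If $\ell(\iota)=L+1$, then $E_\iota=X_\iota$. Let $p_j$ be the maximum of $|E_\iota|$ over $\iota\in\mathcal I_L$ of degree $j$, or zero if there is no such index. In the equation for $E_\iota$, each nonzero $R_{\iota\iota'}$ is multiplied by $\tau^{\ell(\iota')-\ell(\iota)}\le\tau$. The row sum bounds from the proof of Lemma~\ref{lem:gf} give
\[
\dot p_j\le-\nu jp_j+\tau\big[(c_2+\mathcal T)(p+f+g)\big]_j,\qquad c_2=\|G\|+\omega\|\alpha\| .
\]
Take generating functions at $\theta_1$. The terms in $\partial_\theta\tilde p$ cancel by the choice of $\tau$, and the terms in $f$ and $g$ are bounded by Eq.~\ref{eq:apriori}. Thus $\partial_t\tilde p\le C(\tilde p+1)$ with $\tilde p(0,\theta_1)=0$, so $\tilde p(t,\theta_1)\le e^{Ct}$. Letting $K\to\infty$,
\[
|\EE x_u(t)-X^{\rm loc}_{(u,0)}(t)|\le e^{Ct}\tau^{-L-1}.
\]
By part (ii), there is $T=O(\log(1/\epsilon))$ with $\|\EE x(t)-\EE x(T)\|\le\epsilon/2$ for $t\ge T$. Choose $L=O(\log(1/\epsilon))$ with $e^{CT}\tau^{-L-1}\le\epsilon/2$, and apply Eq.~\ref{eq:count}. \qed

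\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Take $n=d$, $B=b\one\one^\top$, $A=\frac a{d-1}(\one\one^\top-I)$, $\mu=\bar\mu\one$, $x_0=\alpha=\one$ and $\eta_0=0$. All users have the same intensity. So $\Nt$ is a scalar Hawkes process with baseline $d\bar\mu$ and kernel $db\,e^{-\nu t}$, and the authors are independent and uniform given the times. The average of the $M_v$ is $I+A/d$. With $\zeta=1+a/d$, it follows that $\EE\Pi(t)\one=\EE[\zeta^{\Nt(t)}]\one$.

Suppose that the forecast exists at all times. By Proposition~\ref{prop:regular}, $\EE\zeta^{\Nt(t)}$ is finite and
\[
\EE x(t)\ge e^{-\omega t}\,\EE[\zeta^{\Nt(t)}]\,\one .
\]
In the cluster representation~\cite{hawkes}, roots arrive at rate $d\bar\mu$, and each message independently produces children as a Poisson process of rate $db\,e^{-\nu s}$ at age $s$. Let $F(t)$ be the expectation of $\zeta$ raised to the size of a cluster at age $t$, including its root. The exponential formula for Poisson processes gives
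\[
\EE\zeta^{\Nt(t)}=\exp\Big(d\bar\mu\int_0^t(F(s)-1)\dd s\Big),\qquad
F=\zeta e^{b\psi},\qquad \psi(t)=d\int_0^te^{-\nu(t-s)}(F(s)-1)\dd s .
\]
The first identity shows that $F$ is locally integrable, so $\psi$ is finite and continuous. Since $d\,(F-1)=a+h(\psi)$, the function $\psi$ solves
\[
\dot\psi=a+h(\psi)-\nu\psi,\qquad\psi(0)=0,
\]
on all of $[0,\infty)$. The right side is positive at $0$ and grows exponentially in $\psi$. It must have a positive zero, since otherwise $\psi$ would blow up. Then $\psi$ increases to the first zero $\theta_0$, and the hypothesis forces $\bar\mu h(\theta_0)>\gamma$. Finally,
\[
\lim_{t\to\infty}\frac1t\log\big(e^{-\omega t}\,\EE\zeta^{\Nt(t)}\big)=\bar\mu(a+h(\theta_0))-\omega=\bar\mu h(\theta_0)-\gamma>0 ,
\]
so the forecast grows exponentially. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

By Proposition~\ref{prop:regular}, we must decide whether $\EE\Pi(t)$ is finite. The idea is that, within a short window, the authors appear in a nearly uniform order.

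\xhdr{Symmetrized products}
For $k\in\mathbb N^n$, let $S(k)$ be the average of $M_{v_L}\cdots M_{v_1}$ over all words in which each $v$ occurs $k_v$ times, with $S(0)=I$. Let $\mathcal W=\{w\ge0:\sum_vz_vw_v=1\}$ and $Q(w)=\sum_vw_vM_v$. Expanding the power gives
\begin{equation}\label{eq:multi}
Q(w)^L=\sum_{|k|=L}\frac{L!}{k!}\,w^kS(k),\qquad k!=\prod_vk_v! .
\end{equation}
Since $Q(w)=(\sum_vw_v)I+A\diag(w)$ and $A\ge0$, the Perron--Frobenius theorem gives, for $w\in\mathcal W$,
\[
\rho(Q(w))=1+\rho(A\diag(w))-\sum_v(z_v-1)w_v .
\]
By homogeneity and compactness, $\max_{\mathcal W}\rho(Q(w))-1$ has the same sign as $\chi-1$.

\xhdr{Short windows}
Split $(0,t]$ into $m$ windows of length $\delta=t/m$. Condition on the vectors $k^{(1)},\dots,k^{(m)}$ of message counts in these windows, and let $L'$ be the total count. The ordered message times $t_{v,i}$ then have density proportional to the likelihood
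\begin{equation}\label{eq:lik}
\prod_v\Big(\prod_i\lambda_v(t_{v,i})\Big)\exp\Big(-\int_0^t\lambda_v\dd s\Big),
\end{equation}
where
\begin{align*}
\lambda_v(t_{v,i})&=\mu_v+\eta_{0,v}e^{-\nu t_{v,i}}+\nu\beta_v\sum_{i'<i}e^{-\nu(t_{v,i}-t_{v,i'})},\\
\int_0^t\lambda_v\dd s&=\mu_vt+\frac{\eta_{0,v}}\nu(1-e^{-\nu t})+\beta_v\sum_i\big(1-e^{-\nu(t-t_{v,i})}\big).
\end{align*}
Between two configurations with these counts, each $t_{v,i}$ moves by at most $\delta$. So each $\lambda_v(t_{v,i})$ changes by a factor of at most $e^{2\nu\delta}$, and the total integrated intensity changes by at most $\nu\delta L'$. The conditional density is therefore within a factor $e^{3\nu\delta L'}$ of the uniform one. Under the uniform density, the orders of the authors in different windows are independent and uniform. As all the matrices are nonnegative,
\begin{equation}\label{eq:window}
e^{-3\nu\delta L'}S(k^{(m)})\cdots S(k^{(1)})\le\EE[\Pi(t)\mid k^{(1)},\dots,k^{(m)}]\le e^{3\nu\delta L'}S(k^{(m)})\cdots S(k^{(1)}).
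\end{equation}

\xhdr{Part (i)}
Choose $\epsilon>0$ with $\max_{\mathcal W}\rho(Q(w))<e^{-2\epsilon}$. By compactness, the resolvents of the $Q(w)$ are uniformly bounded on the circle of radius $e^{-2\epsilon}$. Cauchy's formula then gives $\|Q(w)^L\|\le Ce^{-2\epsilon L}$ for all $w\in\mathcal W$ and all $L$.

For $|k|=L\ge1$, take $w_v=k_v/(Lz_v)$. The vector $k$ is a most likely outcome of the multinomial law with probabilities $k/L$, so $\frac{L!}{k!}(k/L)^k\ge(L+1)^{-n}$, as in the method of types~\cite{cover}. Keeping one term of Eq.~\ref{eq:multi}, we obtain
\[
\|S(k)\|\le C(L+1)^nz^ke^{-2\epsilon L}\le C'z^ke^{-\epsilon|k|}.
\]
With $C'\ge1$, this also holds for $k=0$. Given $t$, choose $m$ so that $3\nu\delta\le\epsilon/2$. Eq.~\ref{eq:window} yields
\[
\big\|\EE\big[\Pi(t)e^{\epsilon\Nt(t)/2}\big]\big\|\le(C')^m\,\EE z^{N(t)} .
\]
Put $\vartheta_v=(1/\beta_v-1)/\nu>0$, so that $z_ve^{\nu\beta_v\vartheta_v}-1=\nu\vartheta_v$. By It\^o's formula,
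\[
z^{N(t)}\exp\Big(\sum_v\vartheta_v\big(\eta_v(t)-\nu\mu_vt\big)\Big)
\]
is a positive local martingale, hence a supermartingale. Since $\eta\ge0$, we get $\EE z^{N(t)}<\infty$. So $t$ is regular. Since $\bar y(t)$ is at most a constant times $\Pi(t)\one$, the error bound of Theorem~\ref{thm:formula} is $O(e^{-\epsilon K/2})$.

\xhdr{Part (ii)}
Choose $w\in\mathcal W$ and $\epsilon>0$ with $\rho(Q(w))>e^\epsilon$. We have $\limsup_L(\tr Q(w)^L)^{1/L}=\rho(Q(w))$, and the trace of Eq.~\ref{eq:multi} has at most $n(L+1)^n$ terms. Also $\frac{L!}{k!}w^kz^k\le1$, because this is a multinomial probability. Hence, for infinitely many $L$, there are $u$ and $k$ with
\begin{equation}\label{eq:gain}
|k|=L,\qquad S(k)_{uu}\ge z^ke^{\epsilon L}.
\end{equation}

Fix $\delta=\epsilon/(10\nu)$ and let $t=m\delta$, with $m$ to be chosen. We bound from below the probability that user $v$ posts exactly $j\ge1$ messages in each window, by integrating her factor in Eq.~\ref{eq:lik}. Her ordered times in one window range over a set of volume $\delta^j/j!$.
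\begin{itemize}
\item The exponential factor is at least $\exp(-\mu_vt-\eta_{0,v}/\nu-\beta_vmj)$.
\item In the first window, the intensity is at least $\mu_v$ at her first message and at least $(i-1)\nu\beta_ve^{-\nu\delta}$ at her $i$-th. With the volume, this window contributes at least $\mu_v\delta\,p_v^{\,j}/j$, where $p_v=\beta_v\nu\delta e^{-\nu\delta}<1$.
\item In window $l\ge2$, the intensity is at least
\[
\nu\beta_vj\sum_{r=2}^le^{-\nu\delta r}\ge\frac{\beta_vj}\delta\,e^{-2\nu\delta}\big(1-e^{-\nu\delta(l-1)}\big).
\]
Since $j^j/j!\ge e^j/(ej)$, this window contributes at least $\big[\beta_ve^{1-2\nu\delta}(1-e^{-\nu\delta(l-1)})\big]^j/(ej)$.
\end{itemize}
Multiply these bounds and use $\beta_ve^{1-\beta_v}=1/z_v$. The probability is at least
\[
c_m\,(j+1)^{-m}\,p^{\,j}\,z_v^{-mj}\,e^{-2\nu\delta mj},\qquad
p=e^{-1}\big(\min_vp_v\big)\prod_{l\ge1}(1-e^{-\nu\delta l})>0,
\]
where $c_m>0$ does not depend on $j$ or $v$. After decreasing $c_m$, this also holds for $j=0$.

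The processes $N_v$ are independent. Restrict to the event that every window has the count vector $k$ of Eq.~\ref{eq:gain}. Using Eq.~\ref{eq:window} with $L'=mL$, and $(S(k)^m)_{uu}\ge(S(k)_{uu})^m$, we obtain
\[
\tr\EE\Pi(m\delta)\ge c_m^n(L+1)^{-mn}\big(p\,e^{(\epsilon-5\nu\delta)m}\big)^L=c_m^n(L+1)^{-mn}\big(p\,e^{\epsilon m/2}\big)^L .
\]
Fix $m$ with $p\,e^{\epsilon m/2}>1$. This choice depends only on $A$, $B$ and $\nu$. Letting $L\to\infty$ along the values in Eq.~\ref{eq:gain} shows that $T=m\delta$ is not regular. Since $\Pi$ is nondecreasing, no $t\ge T$ is regular. \qed

\section{Proof of Corollary~\ref{cor:clique}}\label{app:clique}

Let $H$ be the adjacency matrix. The Motzkin--Straus theorem~\cite{motzkin} states that the maximum of $p^\top Hp$ over probability vectors $p$ is $1-1/r$. We combine it with a Cauchy--Schwarz argument as in Wilf~\cite{wilf}.

For a probability vector $w$, the matrix $H\diag(w)$ has the same spectrum as the symmetric nonnegative matrix $\diag(w)^{1/2}H\diag(w)^{1/2}$. So
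\[
\rho(H\diag(w))=\max\Big\{p^\top Hp:\ p_v=\sqrt{w_v}\,\xi_v,\ \ \xi\ge0,\ \ \sum_v\xi_v^2=1\Big\}.
\]
Every such $p$ has $\sum_vp_v\le1$, and the choice $\xi_v=\sqrt{w_v}$ gives $p=w$. Hence $\max_w\rho(H\diag(w))=1-1/r$, and rescaling gives the formula for $\chi$.

For hardness, take a graph and an integer $s\ge3$. Set $\nu=\omega=1$, $\beta=1/2$, $\mu=\alpha=x_0=\one$, $\eta_0=0$ and $z=2e^{-1/2}$. In polynomial time, we can compute a rational $a$ with $O(\log s)$ bits such that
\[
(z-1)\frac s{s-1}<a<(z-1)\frac{s-1}{s-2}.
\]
Then $\chi>1$ if $r\ge s$, and $\chi<1$ if $r<s$. By Theorem~\ref{thm:threshold}, the forecast fails to exist at some time exactly when the graph has a clique of size $s$. \qed

\end{document}
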